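\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\ep}{\epsilon}
\newcommand{\bep}{\bar\epsilon}
\newcommand{\Ups}{\Upsilon}
\newcommand{\mcm}{\mathcal{M}}
\newcommand{\mcf}{\mathcal{F}}
\newcommand{\mcd}{\mathcal{D}}
\newcommand{\mcb}{\mathcal{B}}
\newcommand{\mbbq}{\mathbb{Q}}
\newcommand{\de}{\mathbf{e}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\med}{\mathrm{med}}

\title[Minimax volatility estimation under jumps and spikes]
{Minimax volatility estimation under simultaneous adapted jumps and spikes}
\author{Claude}
\date{Autonomous unpublished manuscript}

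\begin{document}

\begin{abstract}
We determine the minimax rate for estimating integrated volatility from $n$ high-frequency observations when, given the past, each observation carries a spike with probability at most $\ep=n^{-a}$ and each sampling interval contains a jump with probability at most $\eta=n^{-b}$. The drift and the volatility are bounded, the volatility is $1/2$-H\"older in mean square, and the contaminations are adapted but otherwise arbitrary. The rate is found up to constants for all $a,b>0$. It is $n^{-1/2}$ exactly when $a\wedge b\ge1/2$. For $a<b<1/2$ it is the geometric mean $\sqrt{\ep\eta}$, which is polynomially slower than under either contamination alone. The lower bound comes from two Brownian motions with different variances and nearly indistinguishable samples, one contaminated only by spikes and the other only by jumps. For constant volatility and a fixed tuning parameter, the robustified quasi-likelihood estimators of Eguchi and Masuda are rate-optimal if and only if $a\ge b\wedge1/2$. Nevertheless, no estimator that keeps their rates against jumps can improve their rate against spikes by a power of $n$.
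\end{abstract}

\maketitle

\section{Introduction}

Consider the problem of recovering the integrated volatility $Q_t=\int_0^t|\sigma_s|^2ds$ of the real-valued process
\begin{equation}\label{model}
Y^\star_t=Y^\star_0+\int_0^t\mu_s\,ds+\int_0^t\sigma_s\,dw_s+J_t,\qquad t\in[0,1],
\end{equation}
from the sample
\begin{equation}\label{obs}
Y_{t_j}=Y^\star_{t_j}+\Ups_j,\qquad t_j=jh,\quad h=1/n,\quad j=0,\dots,n.
\end{equation}
Two kinds of contamination are present. A jump of $J$ shifts all later observations, whereas a spike $\Ups_j\ne0$ corrupts only one. They correspond to the innovation and additive outliers of time series analysis \cite{Fox}.

For parametric volatility, Eguchi and Masuda \cite{EM} showed that tapering the Gaussian quasi-likelihood handles both kinds at once. Their estimators are $\sqrt n$-consistent under conditions which include a bound of order $h^\kappa$, $\kappa>1/2$, on the conditional probability that an increment is contaminated. We ask whether the exponent $1/2$ can be lowered, what can be achieved below it, and whether anything is lost by treating jumps and spikes alike. The closest earlier results known to us are as follows.
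\begin{itemize}
\item \textit{Independent observations.}
Under Huber's contamination of a fraction $\eta$ of the data \cite{Hub}, the minimax rate for a Gaussian variance is $n^{-1/2}\vee\eta$; see \cite{CGR}.
\item \textit{Jumps without spikes.}
Jacod and Rei{\ss} \cite{JR} proved minimax bounds in terms of a jump-activity index. Liu \cite{Liu} recently raised their lower bound by using jumps that react to the price.
\item \textit{Outliers in the observations.}
Christensen, Oomen and Podolskij \cite{COP} showed that pre-averaging estimators tolerate finitely many spikes. Chen, Koehler, Moitra and Yau \cite{CKMY} allow a fixed fraction of corrupted observations, but their aim is to recover the trajectory of a known linear system.
\end{itemize}
None of these works gives a lower bound for volatility in which jumps and spikes act together.

Our main finding is that the two contaminations reinforce each other. Let $\ep=n^{-a}$ and $\eta=n^{-b}$ bound the conditional probabilities of a spike and of a jump, where $a,b\in(0,\infty]$. For bounded coefficients and a mean-square $1/2$-H\"older volatility, we prove that the minimax rate is
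\begin{equation}\label{rate}
r_n(a,b):=\begin{cases}
n^{-(b\wedge1/2)}, & a\ge b\wedge1/2,\\
n^{-(a+b)/2}, & a<b<1/2,\\
n^{-a/2-1/4}(\log n/\log\log n)^{1/2}, & a<b=1/2,\\
n^{-a/2-1/4}(\log n)^{1/4}, & a<1/2<b.
\end{cases}
\end{equation}
The first line is the familiar Huber rate. In the second line the rate is $\sqrt{\ep\eta}$. For example, with $a=0.1$ and $b=0.3$, either contamination alone permits the exponent $0.3$, while the two together permit only $0.2$. Formula \eqref{rate} also shows that the exponent $1/2$ cannot be lowered, for jumps or for spikes, if $\sqrt n$-consistency is to hold uniformly.

The lower bound already holds for constant volatility, and it compares a model without jumps to a model without spikes. It therefore also limits adaptation: we characterize the finite families of rates that a single estimator can attain. With constant volatility and a fixed tuning parameter, the estimators of \cite{EM} have the worst-case exponent $0.1$ in the above example. We show that no estimator sharing their robustness to jumps has a larger one.

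The spikes in our lower bound depend on the driving Wiener process in a non-anticipating way. We do not claim the same bound for spikes independent of $Y^\star$. Our rate-optimal estimator uses $a$ and $b$, and we do not treat a fixed contamination fraction or limit distributions.

Section \ref{sec:model} specifies the model and explains the rate informally. Section \ref{sec:main} defines the estimator and states the results. The lower and upper bounds are proved in Appendices \ref{app:lower} and \ref{app:upper}, and their consequences in Appendix \ref{app:rest}.

\subsection*{Basic notation and convention}
We write $x_n\lesssim y_n$ if $x_n\le Cy_n$ for all large $n$, where $C$ depends neither on $n$ nor on the model within the class considered; $x_n\asymp y_n$ means that both $x_n\lesssim y_n$ and $y_n\lesssim x_n$ hold. Inequalities in the proofs are asserted for large $n$. We put $\Delta_j\xi=\xi_{t_j}-\xi_{t_{j-1}}$ and $\|f\|=\sup_{t\le1}|f_t|$. The $N(0,\theta)$-density is $\phi_\theta$, with $\phi=\phi_1$. The unit mass at $x$ is $\de_x$, and $I(\cdot)$ is an indicator. Densities are identified with the measures they define.

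\section{Volatility model with two contamination frequencies}\label{sec:model}

\subsection{Setup and assumptions}

A \emph{model} consists of a filtered probability space $(\Omega,\mcf,(\mcf_t),P)$ carrying the ingredients of \eqref{model} and \eqref{obs}:
\begin{itemize}
\item a finite-dimensional standard $(\mcf_t)$-Wiener process $w$, and progressively measurable coefficients $\mu$ and $\sigma$, the latter being a row vector;
\item an adapted c\`adl\`ag step process $J$ with $J_0=0$ and finitely many jumps;
\item $\mcf_{t_j}$-measurable variables $\Ups_j$, with $\Ups_0=0$.
\end{itemize}
Models may depend on $n$. Let $S_t=|\sigma_t|^2$ and $P^{j-1}=P[\,\cdot\,|\mcf_{t_{j-1}}]$, and fix $K\ge2$.

\begin{ass}[Coefficients]\label{A1}
For all $s,t\in[0,1]$, we have $|\mu_t|\le K$, $S_t\le K$, and $E[|S_t-S_s|^2]\le K|t-s|$.
\end{ass}

\begin{ass}[Contamination frequencies]\label{A2}
For $j=1,\dots,n$,
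\[
P^{j-1}[\Ups_j\ne0]\le\ep:=n^{-a},\qquad
P^{j-1}\big[J\text{ jumps in }(t_{j-1},t_j]\big]\le\eta:=n^{-b}.
\]
\end{ass}

Here $a,b\in(0,\infty]$ and $n^{-\infty}=0$. We denote by $\mcm_n(a,b)$ the class of models satisfying both assumptions. The subclass $\mcm^0_n(a,b)$ consists of those with $Y^\star_t=\sqrt\theta\,w_t+J_t$ for a scalar $w$ and a constant $\theta\in[1,2]$.

An estimator $\hat Q$ \emph{has rate $\psi_n$} on classes $\mcm_n$ if
\[
\lim_{L\to\infty}\limsup_{n\to\infty}\sup_{\mcm_n}P\big[\|\hat Q-Q\|>L\psi_n\big]=0.
\]
On $\mcm_n^0(a,b)$, we identify an estimator $\hat\theta$ with $\hat Q_t=t\hat\theta$.

\begin{rem}
Assumption 2.3 of \cite{EM} bounds the conditional probability of $\{\Ups_j\ne\Ups_{j-1}\}$. A sequence with that property changes level rarely and can be absorbed into $J$. We bound the probability of $\{\Ups_j\ne0\}$ so as to cover isolated spikes, such as the Bernoulli-type spikes simulated in \cite{EM}. That paper also allows unbounded coefficients, and it assumes that the number of contaminations stays bounded as $n$ grows. Here that number may diverge.
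\end{rem}

\subsection{Preliminary observation}

Suppose that $a<b\wedge1/2$, and put
\begin{equation}\label{AB}
A=\ep\sqrt{\log n},\qquad B=(\eta\sqrt{\log n})\vee n^{-1/2},\qquad
\rho=\frac{(b\wedge1/2)-a}{2}\in\Big(0,\frac14\Big).
\end{equation}
The last three lines of \eqref{rate} then amount to
\begin{equation}\label{unified}
r_n(a,b)^2\asymp\frac{AB}{\log(2+nB^2)}.
\end{equation}

The following explanation of \eqref{unified} is heuristic and is not used in the proofs. In units of $\sqrt h$, a contamination can go unnoticed if its size is a small multiple of $\sqrt{\log n}$. On average, spikes can then displace the observed level by about $A$, and jumps can produce a drift of about $B$ per step. If the latent and observed variances differ by $\delta$, the mean displacement between the two paths moves by steps of order $\delta$. A restoring drift $B$ keeps it well inside $[-A,A]$, except for a fraction $\exp(-cAB/\delta^2)$ of the time. Supplying the missing drift at those times costs relative entropy of about $nB^2\exp(-cAB/\delta^2)$. Keeping this cost bounded gives \eqref{unified}.

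The main difficulty is that the displacement must be exactly zero at most times. We will realize it as the conditional mean, given the data, of a rare spike.

\section{Minimax estimation}\label{sec:main}

\subsection{Construction of the estimator}\label{sec:est}

If $a<b\wedge1/2$, let
\begin{gather*}
R=\lceil1/a\rceil,\qquad m=\lceil A/B\rceil,\qquad
z=\Big(\frac{\rho}{4K}\log(2+nB^2)\Big)^{1/2},\\
\Psi(x,S)=S+\frac{2}{z^2}\big(e^{zx-z^2S/2}-1\big).
\end{gather*}
If $a\ge b\wedge1/2$, let $R=0$, $m=1$, and $\Psi(x,S)=S+2(1-e^{S/2}\cos x)$.

In both cases, put $M=3(2R+1)\sqrt{K\log n}$ and let $[x]$ denote the projection of $x$ onto $[-M,M]$. Set $\sY_j=h^{-1/2}Y_{t_j}$, with $\sY_j=\sY_0$ for $j<0$, and let $\med_j$ be the median of $\sY_{j-2R},\dots,\sY_j$. The cleaned path and its block increments are
\[
\hat\sY_j=\sum_{l=1}^j[\med_l-\med_{l-1}]+[\sY_j-\med_j],\qquad
Z_i=\frac{\hat\sY_{im}-\hat\sY_{(i-1)m}}{\sqrt m},
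\]
for $i\le N:=\lfloor n/m\rfloor$. With $\ell=\lceil\sqrt N\rceil$, define
\begin{equation}\label{est}
\tilde S_i=K\wedge\frac1\ell\sum_{l=i-\ell}^{i-1}Z_l^2,\qquad
\hat Q_t=mh\sum_{\ell<i\le t/(mh)}\Psi(Z_i,\tilde S_i).
\end{equation}
Thus $\hat Q$ is a one-step correction of the pilot estimates $\tilde S_i$. The cosine version is a relative of the characteristic-function estimators of \cite{JT}. Gaining a logarithm by evaluating an empirical transform at a growing argument is also a known device; see \cite{JR} and \cite{CDRV}.

\subsection{Main results}

We begin with the example from which all the lower bounds follow.

\begin{thm}\label{thm:twin}
Let $a,b\in(0,\infty]$ and $\alpha\in(0,1)$. There is a constant $c>0$ such that, for all large $n$, one can find $\delta\ge c\,r_n(a,b)$ and
\begin{enumerate}
\item a jump-free model in $\mcm^0_n(a,\infty)$ with $\theta=1+\delta$,
\item a spike-free model in $\mcm^0_n(\infty,b)$ with $\theta=1$,
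\end{enumerate}
under which the laws of $(Y_{t_j})_{j\le n}$ are within total variation distance $\alpha$. If $a<b\wedge1/2$, then no two spikes are adjacent, and all spikes and jumps are at most $\sqrt{h\log n}$ in absolute value.
\end{thm}

\begin{thm}\label{thm:minimax}
Let $a,b\in(0,\infty]$.
\begin{enumerate}
\item The estimator \eqref{est} has rate $r_n(a,b)$ on $\mcm_n(a,b)$.
\item There is a constant $c>0$ such that
\[
\liminf_{n\to\infty}\,\inf_{\hat\theta}\sup_{\mcm^0_n(a,b)}
P\big[|\hat\theta-\theta|\ge c\,r_n(a,b)\big]\ge\frac13,
\]
where the infimum is over all estimators.
\end{enumerate}
\end{thm}

We next describe what is possible when the frequencies are unknown. Take finitely many pairs $(a_i,b_i)$, $i\le i_0$, and positive sequences $\psi_{1,n}\le\dots\le\psi_{i_0,n}$. Call these rates \emph{jointly attainable} if, for each $\alpha>0$, there are an estimator $\hat Q$ and a constant $L$ with
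\[
\limsup_{n\to\infty}\max_{i\le i_0}\sup_{\mcm_n(a_i,b_i)}P\big[\|\hat Q-Q\|>L\psi_{i,n}\big]\le\alpha.
\]

\begin{thm}\label{thm:adapt}
The rates are jointly attainable if and only if
\begin{equation}\label{compat}
r_n(a_i,b_l)\lesssim\psi_{i,n}\vee\psi_{l,n}\qquad\text{for all }i,l\le i_0.
\end{equation}
The same holds with $\mcm^0_n$ in place of $\mcm_n$.
\end{thm}

In particular, for $a<b<1/2$, no estimator is rate-optimal on both $\mcm^0_n(a,\infty)$ and $\mcm^0_n(\infty,b)$. Not knowing which contamination is present thus costs a power of $n$, even when only one of them is.

For constant volatility, the density-power and H\"older-based estimators of \cite{EM} maximize $\mathbb H_n(\vartheta)=\sum_j\zeta(h^{-1/2}\Delta_jY,\vartheta)$. Up to positive constant factors, $\zeta(y,\vartheta)$ equals, respectively,
\[
\vartheta^{-\lambda/2}\Big\{\frac1\lambda e^{-\lambda y^2/(2\vartheta)}-(1+\lambda)^{-3/2}\Big\}
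\qquad\text{and}\qquad
\vartheta^{-\lambda/(2\lambda+2)}e^{-\lambda y^2/(2\vartheta)}.
\]
We fix $\lambda>0$ and maximize over $\vartheta\in[1/2,3]$.

\begin{cor}\label{cor:EM}~
\begin{enumerate}
\item Both estimators have rate $n^{-(a\wedge b\wedge1/2)}$ on $\mcm^0_n(a,b)$, for all $a,b\in(0,\infty]$.
\item Let $\hat\theta$ be any estimator having rate $n^{-b}$ on $\mcm^0_n(\infty,b)$ for every $b\in(0,1/2)$. If $0<a<1/2$ and $a'>a$, then $\hat\theta$ does not have rate $n^{-a'}$ on $\mcm^0_n(a,\infty)$.
\item Each of the two estimators has the minimax rate on $\mcm^0_n(a,b)$ if and only if $a\ge b\wedge1/2$.
\end{enumerate}
\end{cor}

Finally, the upper bound carries over to volatility regression with contaminated covariates.

\begin{cor}\label{cor:reg}
Consider a sequence of models in $\mcm_n(a,b)$ with $S_t=S(X^\star_t,\theta_0)$, where $\theta_0$ lies in a compact set $\Theta\subset\mathbb R^p$. Assume that:
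\begin{enumerate}
\item $S(x,\theta)$ is continuous, and Lipschitz in $x$ uniformly in $\theta$;
\item $E[|X^\star_t-X^\star_s|^2]\le K|t-s|$;
\item we observe $X^\star_{t_j}+\Ups'_j$, where $\Ups'_0=0$, $\Ups'_j$ is $\mcf_{t_j}$-measurable, and $P^{j-1}[\Ups'_j\ne0]\le\ep$;
\item with $Q_t(\theta)=\int_0^tS(X^\star_s,\theta)ds$, we have $|\theta-\theta_0|\le\Xi_n\|Q(\theta)-Q(\theta_0)\|$ for all $\theta\in\Theta$, where $\Xi_n=O_p(1)$.
\end{enumerate}
Then the minimum-distance estimator defined in Appendix \ref{app:reg} satisfies $\hat\theta-\theta_0=O_p(r_n(a,b))$.
\end{cor}

\appendix

\section{Proof of Theorem \ref{thm:twin}}\label{app:lower}

\subsection{The case $a\ge b\wedge1/2$}

This case is classical. The Kullback--Leibler divergence of $\phi_{1+\delta}$ from $\phi$ is at most $\delta^2/4$. If $b\ge1/2$, take two uncontaminated models with $\delta=\alpha n^{-1/2}$ and apply Pinsker's inequality.

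If $b<1/2$, take $\delta=\eta$. The total variation distance between $\phi$ and $\phi_{1+\delta}$ is at most $\eta$. Independently for each $j$, couple $h^{-1/2}\Delta_jw$ maximally with a variable $\xi_j\sim\phi_{1+\delta}$, and let $J$ jump by $\sqrt h\,\xi_j-\Delta_jw$ at $t_j$. The sample then has the law of an uncontaminated sample with $\theta=1+\delta$.

\subsection{Constants and an envelope}

From now on, $a<b\wedge1/2$. With $\rho$ as in \eqref{AB}, put
\begin{gather*}
\tau=\frac{a\wedge\rho}{20},\qquad M_0=\frac{\tau}{10}\sqrt{\log n},\qquad
\bep=\frac\ep4,\qquad A_0=\bep M_0,\\
B_0=\begin{cases}\eta M_0,& b\le1/2,\\ \alpha n^{-1/2}/2,& b>1/2.\end{cases}
\end{gather*}
Let $k=k_0\log(2+nB_0^2)$, where the constant $k_0$ is so large that
\begin{equation}\label{k}
k\ge4/\rho,\qquad 3nB_0^2(4/5)^k\le\alpha^2/8
\end{equation}
for all $n$. With $\Lambda=8000$, define
\[
\delta=\Big(\frac{A_0B_0}{\Lambda k}\Big)^{1/2},\qquad s=\frac{\delta}{A_0},\qquad\gamma=s^{3/2}.
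\]
Then $\delta\asymp r_n(a,b)$ by \eqref{unified}, and
\begin{equation}\label{orders}
k\lesssim\log n,\qquad s=n^{-\rho+o(1)},\qquad B_0=\Lambda ks\delta,\qquad\gamma\bep=s^{1/2}\delta/M_0.
\end{equation}

To keep likelihood ratios bounded, we mix in a negligible heavy tail. Let $\iota=n^{-2}$, $\chi(y)=e^{-|y|}/2$, and
\[
\omega=\phi+\iota\chi,\qquad p=(1-\iota)\phi_{1+\delta}+\iota\chi.
\]

\begin{lem}\label{lem:env}
For $y\in\mathbb R$, $|x|\le2M_0$, and $\theta\in[1,1+\delta]$,
\[
\{1+(y-x)^2\}\phi_\theta(y-x)\le n^\tau\omega(y).
\]
For $|y|>4\sqrt{\log n}$, the left-hand side is at most $\iota\chi(y)$.
\end{lem}

\begin{proof}
If $|y|\le4\sqrt{\log n}$, then $\phi_\theta(y-x)/\phi(y)\le\exp(\delta y^2/2+|xy|)\le2n^{4\tau/5}$, and the polynomial factor is $O(\log n)$. Otherwise $|x|\le|y|/10$, so the left-hand side is at most $e^{-y^2/4}\le n^{-2}e^{-y^2/8}\le\iota\chi(y)$.
\end{proof}

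\subsection{A family of conditional spike distributions}

Let $\mathcal U$ be the uniform distribution on $[-M_0,M_0]$, and set
\[
\nu_0=\tfrac12(\de_{M_0}+\de_{-M_0})-\de_0,\qquad
\nu_1=\tfrac12(\de_{M_0}-\de_{-M_0}),\qquad
\nu_2=\mathcal U-\de_0.
\]
For a \emph{state} $(v,u)\in(-1,1)^2$, define the probability measure
\[
\pi_{v,u}=\de_0+\bep\{\nu_0+v\nu_1+(1+u)\nu_2\}.
\]
It will be the conditional law, given the data, of the latent level minus the observed one. Its restriction to $\mathbb R\setminus\{0\}$ has mass at most $3\bep$ and is dominated by $\bep(\de_{M_0}+\de_{-M_0}+2\,\mathcal U)$.

To each state we attach a density $q$ for the next observed increment $y$, and an updated state $(v'(y),u'(y))$. Let
\[
\mcd=\{(v,u):\,1-v^2\ge s^{1/2},\ |u|\le1/2\}.
\]
Outside $\mcd$, put $q=p$ and $(v',u')=(v,u)$. In $\mcd$, let $d=d(v)=B_0v/(1-v^2)$, so that $|d|\le\Lambda ks^{1/2}\delta$ by \eqref{orders}. Call a state in $\mcd$ a \emph{jump state} if $b\le1/2$ and $|v|\le1/2$. Define a law with mean $d$ by
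\[
\Gamma=\begin{cases}
(1-|d|/M_0)\de_0+(|d|/M_0)\de_{M_0\,\mathrm{sgn}(v)}&\text{in a jump state},\\
\de_d&\text{in the other states of }\mcd.
\end{cases}
\]
In a jump state, $\Gamma(\mathbb R\setminus\{0\})\le\eta$. For $(v,u)\in\mcd$, set
\begin{gather*}
q=(1-\iota)\phi*\Gamma+\iota\chi,\\
D=\pi_{v,u}*(p-q)+\gamma\bep u\,\phi*\nu_2,\qquad\bar D(y)=\int_{-\infty}^yD(x)dx,\\
v'(y)=v-\frac{\bar D(y)}{A_0\,q(y)},\qquad
u'(y)=u-\frac{D(y)+\gamma\bep u\,\phi(y)}{\bep\,q(y)}.
\end{gather*}
In every state,
\begin{equation}\label{pq}
p\wedge q\ge\omega/2,\qquad q(y-x)\le2n^\tau\omega(y)\quad\text{for }|x|\le M_0.
\end{equation}
Indeed, the Gaussian parts of $p$ and $q$ exceed $\phi/2$ when $|y|\le4\sqrt{\log n}$, and $\iota\chi\ge\omega/2$ elsewhere. The upper bound follows from Lemma \ref{lem:env} and $e^{M_0}\le n^\tau$.

\begin{lem}\label{lem:step}
Let $(v,u)\in\mcd$.
\begin{enumerate}
\item For every $y$, we have $|v'(y)-v|\vee|u'(y)-u|\le s^{7/8}$. In particular, $(v'(y),u'(y))\in(-1,1)^2$.
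\item If $y$ has density $q$, then
\[
E[v'-v]=-\frac{(1-\iota)\Lambda ks^2v}{1-v^2},\qquad
E[(v'-v)^2]\le24s^2,\qquad E[u'-u]=-\gamma u.
\]
\item We have
\begin{equation}\label{link}
\int\big(\de_y*\pi_{v'(y),u'(y)}\big)\,q(y)\,dy=\pi_{v,u}*p.
\end{equation}
\end{enumerate}
Identity \eqref{link} also holds outside $\mcd$.
\end{lem}

\begin{proof}
(1) Write $\pi=\pi_{v,u}$ and $D=(1-\iota)\pi(\{0\})(\phi_{1+\delta}-\phi)+D_1$. With $\pi^\circ$ denoting the restriction of $\pi$ to $\mathbb R\setminus\{0\}$,
\[
D_1=(1-\iota)\big\{\pi^\circ*(\phi_{1+\delta}-\phi)+\pi*(\phi-\phi*\Gamma)\big\}+\gamma\bep u\,\phi*\nu_2.
\]
For $\theta\ge1$, both $|\partial_\theta\phi_\theta(y)|$ and $|\partial_y\phi_\theta(y)|$ are at most $(1+y^2)\phi_\theta(y)$. Lemma \ref{lem:env} and \eqref{orders} therefore give
\[
|D_1|\le(\ep\delta+2|d|+\gamma\bep)\,n^\tau\omega\le\delta\omega,
\]
because $\tau<a\wedge(\rho/2)$. Next, $\int D_1=0$ and $\int_{|y|}^\infty\omega\le2\omega(y)$. Also $|\int_{-\infty}^y(\phi_{1+\delta}-\phi)|\le\delta|y|\phi_{1+\delta}(y)$. Hence
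\begin{equation}\label{Dbound}
|D|\le2\delta n^\tau\omega,\qquad
|\bar D(y)|\le\delta\{|y|\phi_{1+\delta}(y)+2\omega(y)\}\le3\delta n^\tau\omega(y).
\end{equation}
By \eqref{pq}, $|v'-v|\le6n^\tau s$ and $|u'-u|\le4M_0n^\tau s+\gamma$. Both bounds are at most $s^{7/8}$, since $\tau<\rho/8$.

(2) The formula for $u'$ follows from $\int D=0$. Since $\nu_2$ has mass zero and mean zero,
\[
\int\bar D(y)dy=-\int yD(y)dy=(1-\iota)d.
\]
Together with $B_0/A_0=\Lambda ks^2$, this gives the mean of $v'-v$. By \eqref{pq} and \eqref{Dbound},
\[
E[(v'-v)^2]=\int\frac{\bar D^2}{A_0^2\,q}
\le4s^2\Big(\int\frac{y^2\phi_{1+\delta}(y)^2}{\phi(y)}dy+4\int\omega\Big)=(20+o(1))s^2.
\]

(3) Because $\pi_{v,u}$ is affine in $(v,u)$, the left-hand side of \eqref{link} equals
\[
\pi*q-M_0^{-1}\bar D*\nu_1-D*\nu_2-\gamma\bep u\,\phi*\nu_2.
\]
Now
\[
-M_0^{-1}(\bar D*\nu_1)(x)=\frac{\bar D(x+M_0)-\bar D(x-M_0)}{2M_0}=(D*\mathcal U)(x),
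\]
so the two middle terms add up to $D$. The definition of $D$ yields \eqref{link}. Outside $\mcd$ the identity is immediate.
\end{proof}

Starting from $(V_0,U_0)=(0,0)$, the update maps turn any real sequence $y_1,\dots,y_n$ into a sequence of states $(V_j,U_j)$. Let $\mbbq$ be the law on $\mathbb R^n$ under which $y_j$, given its past, has the density $q$ attached to $(V_{j-1},U_{j-1})$. We construct the two models so that their normalized increments $(h^{-1/2}\Delta_jY)_{j\le n}$ both have laws close to $\mbbq$.

\subsection{The model with spikes}

Identity \eqref{link} is an intertwining relation, and couplings built from such relations go back to \cite{RP} and \cite{DF}. Here the coupling must also respect Assumption \ref{A2}, in which the conditioning includes the unobserved past.

\begin{lem}\label{lem:spike}
There is a model in $\mcm^0_n(a,\infty)$ with $\theta=1+\delta$ whose normalized increments have a law within total variation distance $\ep+1/n$ of $\mbbq$. Its spikes are never adjacent and are bounded by $M_0\sqrt h$.
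\end{lem}

\begin{proof}
Let the filtration be generated by $w$ and by independent auxiliary variables revealed at the times $t_j$. Let $\xi_j$ equal $\sqrt{(1+\delta)/h}\,\Delta_jw$ with probability $1-\iota$, and an independent draw from $\chi$ otherwise. Then $\xi_j$ has density $p$ and is independent of $\mcf_{t_{j-1}}$.

Draw $O_0\sim\pi_{0,0}$ at time zero. We construct $\mcf_{t_j}$-measurable pairs $(y_j,O_j)$ inductively, so that $(y_1,\dots,y_j)$ is distributed as under $\mbbq$ and, given this vector, $O_j$ has law $\pi_{V_j,U_j}$.

Suppose that this has been done up to $j-1$, and condition on $y_1,\dots,y_{j-1}$. Write $\pi=\pi_{V_{j-1},U_{j-1}}$. We need $(y_j,O_j)$ to have the law
\[
\Pi(dy,do)=q(y)dy\;\pi_{v'(y),u'(y)}(do).
\]
By \eqref{link}, the variable $x_j:=O_{j-1}+\xi_j$ has the same law as $y+o$ under $\Pi$. Let $\beta$ be the density of $y+o$ under the restriction of $\Pi$ to $\{o\ne0\}$. By the domination of $\pi_{v',u'}$ and \eqref{pq},
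\[
\int\beta\le3\bep,\qquad\beta\le8\bep n^\tau\omega\le\pi(\{0\})\,p.
\]

If $O_{j-1}\ne0$, set $O_j=0$. If $O_{j-1}=0$, then with probability $\beta(x_j)/\{\pi(\{0\})p(x_j)\}$ draw $O_j$ from the $\Pi$-conditional law of $o$ given $y+o=x_j$ and $o\ne0$; otherwise set $O_j=0$. In all cases, put $y_j=x_j-O_j$.

On $\{O_{j-1}=0\}$, the variable $x_j$ has the sub-probability density $\pi(\{0\})p$. Hence the law of $(x_j,O_j)$ agrees with that of $(y+o,o)$ under $\Pi$ on the set where the second coordinate is non-zero. The first marginals agree as well, so the two laws coincide. This completes the induction.

Since $x_j=\xi_j$ on $\{O_{j-1}=0\}$, we have
\[
P^{j-1}[O_j\ne0]=I(O_{j-1}=0)\,\frac{\int\beta}{\pi(\{0\})}\le\frac{3\bep}{1-3\bep}\le\ep.
\]
Take $Y^\star=\sqrt{1+\delta}\,w$ and $\Ups_j=-\sqrt h\,O_j$ for $j\ge1$. If $O_0=0$ and no draw from $\chi$ is made, then $h^{-1/2}\Delta_jY=y_j$ for all $j$. This event fails with probability at most $2\bep+n\iota$.
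\end{proof}

\subsection{The model with jumps}

We first show that the state remains in $\mcd$. Let $\sT=\inf\{j:(V_j,U_j)\notin\mcd\}$.

\begin{lem}\label{lem:confine}
We have $\mbbq[\sT\le n]\to0$ and
\[
E_{\mbbq}\Big[\sum_{j<\sT\wedge n}d(V_j)^2I(|V_j|>1/2)\Big]\le\frac{\alpha^2}{8}.
\]
\end{lem}

\begin{proof}
For $j\le\sT$, we have $U_j=\sum_{i\le j}(1-\gamma)^{j-i}W_i$, where
\[
W_i=\{U_i-(1-\gamma)U_{i-1}\}I(i\le\sT).
\]
By Lemma \ref{lem:step}, the $W_i$ are martingale differences bounded by $2s^{7/8}$. The squared bounds on the summands add up to at most $4s^{7/4}/\gamma=4s^{1/4}$. By Azuma's inequality, the probability that $|U_j|>1/2$ for some $j\le\sT\wedge n$ is at most $2n\exp(-s^{-1/4}/32)$, which tends to zero.

For the first coordinate, let $F(v)=(1-v^2)^{-k}$. Then
\[
F'(v)=2kv(1-v^2)^{-k-1},\qquad F''(v)\le10k^2(1-v^2)^{-k-2}.
\]
For a state in $\mcd$ and $x$ between $v$ and $v'$, Lemma \ref{lem:step}(1) gives $1-x^2\ge(1-3s^{3/8})(1-v^2)$. Since $ks^{3/8}\to0$, it follows that $F''(x)\le20k^2(1-v^2)^{-k-2}$. Taylor's formula and Lemma \ref{lem:step}(2) yield
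\begin{align*}
E[F(v')]-F(v)&\le k^2s^2(1-v^2)^{-k-2}(240-\Lambda v^2)\\
&\le240k^2s^2\big\{2(16/15)^{k+2}-(1-v^2)^{-k-2}\big\},
\end{align*}
where the second step treats $|v|\ge1/4$ and $|v|<1/4$ separately. Summing up to $\sT\wedge n$ and using $ns^2\ge1$, we obtain
\begin{equation}\label{lyap}
E_{\mbbq}[F(V_{\sT\wedge n})]+240k^2s^2E_{\mbbq}\Big[\sum_{j<\sT\wedge n}(1-V_j^2)^{-k-2}\Big]
\le720k^2s^2n\Big(\frac{16}{15}\Big)^k.
\end{equation}

An exit through the first coordinate forces $F(V_{\sT})>s^{-k/2}$. By \eqref{lyap}, such an exit occurs by time $n$ with probability at most $720k^2s^2n(16s^{1/2}/15)^k\le ns^{k/3}$. This tends to zero because $k\ge4/\rho$.

Finally, $d(v)^2\le B_0^2(3/4)^k(1-v^2)^{-k-2}$ for $|v|>1/2$. By \eqref{lyap}, the expectation in the statement is at most $3nB_0^2(4/5)^k$, and \eqref{k} applies.
\end{proof}

Let $\Gamma'=\Gamma$ in jump states and $\Gamma'=\de_0$ in all other states. Define the model $Y=Y^\star=w+J$ recursively as follows. Compute $(V_{j-1},U_{j-1})$ from the first $j-1$ normalized increments. Then let $J$ jump at $t_j$ by $\sqrt h$ times a fresh draw from the corresponding $\Gamma'$. This model belongs to $\mcm^0_n(\infty,b)$, has $\theta=1$, and has jumps bounded by $M_0\sqrt h$. Denote the law of its normalized increments by $\mbbq'$.

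Let $\mbbq''$ be defined like $\mbbq$, with the same update maps, but with the increments drawn from $(1-\iota)\phi*\Gamma'+\iota\chi$ while the state is in $\mcd$. The transition densities of $\mbbq$ and $\mbbq''$ differ only in the non-jump states of $\mcd$. There, by convexity, their Kullback--Leibler divergence is at most $d^2/2$.

Non-jump states with $|v|\le1/2$ occur only when $b>1/2$, and then $nd^2\le nB_0^2\cdot4/9=\alpha^2/9$. The chain rule and Lemma \ref{lem:confine} thus give $\mathrm{KL}(\mbbq\,|\,\mbbq'')\le\alpha^2/8$. By Pinsker's inequality, $\mathrm{TV}(\mbbq,\mbbq'')\le\alpha/4$.

The laws $\mbbq''$ and $\mbbq'$ can be coupled to agree until the state leaves $\mcd$ or a draw from $\chi$ occurs. Hence
\[
\mathrm{TV}(\mbbq'',\mbbq')\le\mbbq''[\sT\le n]+n\iota\le\alpha/4+o(1).
\]
Together with Lemma \ref{lem:spike}, this shows that the two sample laws are within distance $\alpha/2+o(1)$. Theorem \ref{thm:twin} is proved.\qed

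\section{Proof of Theorem \ref{thm:minimax}}\label{app:upper}

For part (2), take the models of Theorem \ref{thm:twin} with $\alpha=1/3$. The events $\{|\hat\theta-1|<\delta/2\}$ and $\{|\hat\theta-1-\delta|<\delta/2\}$ are disjoint, so the two error probabilities add up to at least $2/3$.

We turn to part (1). Write $\int_i$ for integration over the $i$th block $(t_{(i-1)m},t_{im}]$, and put
\[
G_i=\frac1{\sqrt{mh}}\int_i\sigma_sdw_s,\qquad\bar S_i=\frac1{mh}\int_iS_sds,\qquad
\sC_j=\frac{Y^\star_{t_j}-J_{t_j}}{\sqrt h},
\]
with $\sC_j=\sC_0$ for $j<0$. The exponential martingale inequality gives
\begin{equation}\label{expineq}
P^{j-1}\big[|\sC_j-\sC_{j-1}|>3\sqrt{K\log n}\big]\le2n^{-2}.
\end{equation}
Moreover, uniformly in $t$,
\begin{equation}\label{edge}
\Big|Q_t-mh\sum_{\ell<i\le t/(mh)}\bar S_i\Big|\le K(\ell+1)mh\lesssim N^{-1/2}.
\end{equation}
The variables $G_l^2-\bar S_l$ are martingale differences with bounded variances. By Assumption \ref{A1}, it follows that
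\begin{equation}\label{cleanpilot}
E\Big[\Big(\frac1\ell\sum_{l=i-\ell}^{i-1}G_l^2-\bar S_i\Big)^2\Big]\lesssim\frac1\ell+\ell mh\lesssim N^{-1/2}.
\end{equation}
We assume $a<b\wedge1/2$ until Appendix \ref{app:easy}.

\subsection{Effect of cleaning}

Let $\mcb_i$ be the event that there is a spike at index $(i-1)m$ or $im$, or a jump in $(t_{j-1},t_j]$ for some $(i-1)m-2R<j\le im$. Put
\[
\bar e_i=K\sqrt{mh}+2\{R(2R+1)+2\}\frac{M}{\sqrt m}I(\mcb_i).
\]

\begin{lem}\label{lem:clean}
With probability tending to one uniformly over $\mcm_n(a,b)$, we have $|Z_i-G_i|\le\bar e_i$ for all $i\le N$.
\end{lem}

\begin{proof}
Consider the event on which:
\begin{itemize}
\item any $2R+1$ consecutive observations contain at most $R$ spikes;
\item among any $m+2R$ consecutive sampling intervals, at most $R$ contain jumps;
\item $|\sC_j-\sC_l|\le M$ whenever $|j-l|\le2R+1$.
\end{itemize}
Note that $m\eta\le2\ep$. By successive conditioning, a union bound, and \eqref{expineq}, this event fails with probability $O(n\ep^{R+1}+n^{-1})=o(1)$. We work on it.

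Let $\med'_j$ be the running medians of the jump-free sequence $\sY_j-h^{-1/2}J_{t_j}$. Each $\med'_j$ lies between the minimum and the maximum of $\sC_{j-2R},\dots,\sC_j$. Hence no truncation takes place in the identity
\[
\sC_{j_1}-\sC_{j_0}=\sum_{l=j_0+1}^{j_1}[\med'_l-\med'_{l-1}]+[\sC_{j_1}-\med'_{j_1}]-[\sC_{j_0}-\med'_{j_0}],
\]
where $j_0=(i-1)m$ and $j_1=im$.

Compare this with $\sqrt mZ_i$ term by term. Medians are translation equivariant, so all terms agree outside $\mcb_i$. On $\mcb_i$, each interval containing a jump affects at most $2R+1$ terms of the sum, and the two boundary terms may also differ. Each difference is at most $2M$. Finally, the drift contributes at most $K\sqrt{mh}$ to $m^{-1/2}(\sC_{j_1}-\sC_{j_0})$.
\end{proof}

Let $e_i$ be the projection of $Z_i-G_i$ onto $[-\bar e_i,\bar e_i]$; it is $\mcf_{t_{im}}$-measurable. By Lemma \ref{lem:clean}, we may and do replace $Z_i$ by $G_i+e_i$ throughout \eqref{est}. Since $m=n^{2\rho+o(1)}$ and $1\lesssim z^2\lesssim\log n$, we have $(1+z)\bar e_i\le1$.

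\subsection{Moment bounds under exponential tilting}

Let $L_i(x)=\exp(xG_i-x^2\bar S_i/2)$. Then
\[
E[L_i(x)\,|\,\mcf_{t_{(i-1)m}}]=1,\qquad L_i(x)^2\le e^{Kx^2}L_i(2x).
\]
Put $g_n=N^{-1/2}+MB$. The next lemma shows that tilting by $L_i(x)$ does not change the order of the contamination frequencies. This is the source of the logarithmic gain in \eqref{unified}.

\begin{lem}\label{lem:tilt}
Uniformly in $i\le N$ and $|x|\le2z+1$,
\[
E[L_i(x)\bar e_i]\lesssim\sqrt{AB},\qquad E[L_i(x)\bar e_i^2]\lesssim g_n.
\]
Moreover, $E[(\tilde S_i-\bar S_i)^2]\lesssim g_n$ uniformly in $\ell<i\le N$.
\end{lem}

\begin{proof}
Let $\mathcal E\in\mcf_{t_j}$, $j\le im$, satisfy $P^{j-1}[\mathcal E]\le\mathfrak p$, where $\mathfrak p\ge1/n$. We claim that $E[L_i(x)I(\mathcal E)]\le6\mathfrak p$. This is clear if $j\le(i-1)m$.

Otherwise, factor $L_i(x)$ into the stochastic exponentials over the $m$ sampling intervals of the block. Each factor has conditional mean one. The factor $\mathsf L_j$ belonging to $(t_{j-1},t_j]$ has conditional $L^{\log n}$-norm at most $\exp\{Kx^2\log n/(2m)\}\le2$. By H\"older's inequality,
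\[
E[\mathsf L_jI(\mathcal E)\,|\,\mcf_{t_{j-1}}]\le2\mathfrak p^{1-1/\log n}\le6\mathfrak p,
\]
and the claim follows by successive conditioning.

The event $\mcb_i$ is a union of at most two such events with $\mathfrak p=\ep$, and at most $m+2R$ with $\mathfrak p=B/\sqrt{\log n}$. Hence $E[L_i(x)I(\mcb_i)]\lesssim\ep$. The first two assertions now follow from
\[
mh\le\frac{2AB}{nB^2}\le2AB,\qquad mh\le\frac1N,\qquad
\frac{M\ep}{\sqrt m}\lesssim\sqrt{AB},\qquad\frac{M^2\ep}{m}\lesssim MB.
\]
For the last assertion, combine \eqref{cleanpilot} with
\[
(Z_l^2-G_l^2)^2\lesssim(1+G_l^2)\bar e_l^2\lesssim\{L_l(1)+L_l(-1)\}\bar e_l^2.\qedhere
\]
\end{proof}

\subsection{The case $a<b\wedge1/2$}

Write $L_i=L_i(z)$ and
\[
H_i=\exp\{z^2(\bar S_i-\tilde S_i)/2\},\qquad
H_i^0=\exp\{z^2(S_{t_{(i-1)m}}-\tilde S_i)/2\}.
\]
Then
\begin{align}
\frac{z^2}{2}\{\Psi(Z_i,\tilde S_i)-\bar S_i\}
&=L_iH_ie^{ze_i}-1-\log H_i\notag\\
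&=(L_i-1)H_i^0+(L_i-1)(H_i-H_i^0)+(H_i-1-\log H_i)\notag\\
&\qquad+L_i(e^{ze_i}-1)(H_i-1)+L_i(e^{ze_i}-1).\label{five}
\end{align}
The first term is a martingale difference with variance at most $e^{2Kz^2}$. By Doob's inequality, the maximum of its absolute partial sums, multiplied by $mh$, has mean $O(e^{Kz^2}N^{-1/2})$.

For the other terms, use $|e^{ze_i}-1|\le2z\bar e_i$, Assumption \ref{A1}, Lemma \ref{lem:tilt}, and the Cauchy--Schwarz inequality. Their absolute means are bounded, in order, by constant multiples of
\[
z^2e^{Kz^2}N^{-1/2},\qquad z^4e^{Kz^2}g_n,\qquad z^3e^{Kz^2}g_n,\qquad z\sqrt{AB}.
\]
Absorbing powers of $z$ into $e^{Kz^2}$ and adding \eqref{edge}, we arrive at
\[
E[\|\hat Q-Q\|]\lesssim z^{-1}\big(\sqrt{AB}+e^{2Kz^2}g_n\big).
\]
Finally, $e^{2Kz^2}=(2+nB^2)^{\rho/2}$ and $1\le nB^2\le n$, while
\[
\frac{g_n}{\sqrt{AB}}\lesssim(nB^2)^{-1/2}+M\sqrt{B/A}=(nB^2)^{-1/2}+n^{-\rho+o(1)}.
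\]
Thus $e^{2Kz^2}g_n\lesssim\sqrt{AB}$, and the error is of order $\sqrt{AB}/z\asymp r_n(a,b)$.

\subsection{The case $a\ge b\wedge1/2$}\label{app:easy}

Now $N=n$, $Z_i=[\sY_i-\sY_{i-1}]$, and $\ep\vee\eta\vee n^{-1/2}\le r_n:=r_n(a,b)$. Let $\mcb_i$ be the event that there is a spike at $i-1$ or $i$, or a jump in $(t_{i-1},t_i]$, or that $|\sC_i-\sC_{i-1}|>M$.

By Assumption \ref{A2} and \eqref{expineq}, $P[\mcb_i]\lesssim r_n$. Successive conditioning also shows that a sum of $\ell$ consecutive indicators $I(\mcb_i)$ has second moment $O(\ell^2r_n^2+\ell r_n)$. Outside $\mcb_i$ we have $|Z_i-G_i|\le K\sqrt h$. Since $|Z_i|\le M$,
\[
|Z_i^2-G_i^2|\lesssim M\sqrt h+M^2I(\mcb_i)+G_i^2I(|G_i|>M),
\]
and the last term has second moment $O(n^{-1})$. With \eqref{cleanpilot}, this gives
\[
E[(\tilde S_i-\bar S_i)^2]\lesssim n^{-1/2}+M^4(r_n^2+r_n/\ell)\lesssim r_n.
\]

The cosine is bounded and Lipschitz, so $E[|\Psi(Z_i,\tilde S_i)-\Psi(G_i,\tilde S_i)|]\lesssim r_n$. By It\^o's formula, the bounded variable $L_i=e^{\bar S_i/2}\cos G_i$ has conditional mean one. Define $H_i$ and $H_i^0$ as before, with $z^2$ replaced by $-1$. Then $-\{\Psi(G_i,\tilde S_i)-\bar S_i\}/2$ is the sum of the first three terms on the right-hand side of \eqref{five}. By the same arguments, these contribute $O(n^{-1/2})$, $O(n^{-1/2})$, and $O(r_n)$ to $E[\|\hat Q-Q\|]$. Together with \eqref{edge}, this completes the proof.\qed

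\section{Proofs of the remaining results}\label{app:rest}

\subsection{Proof of Theorem \ref{thm:adapt}}

It suffices to prove necessity for $\mcm^0_n$ and sufficiency for $\mcm_n$.

Suppose that the rates are jointly attainable, and take $\hat Q$ and $L$ for $\alpha=1/4$. Apply Theorem \ref{thm:twin} to $(a_i,b_l)$, also with $\alpha=1/4$. Its first model lies in $\mcm^0_n(a_i,b_i)$ and its second in $\mcm^0_n(a_l,b_l)$. The events
\[
\{|\hat Q_1-1-\delta|\le L\psi_{i,n}\}\qquad\text{and}\qquad\{|\hat Q_1-1|\le L\psi_{l,n}\}
\]
have probability at least $3/4-o(1)$ under the respective models. As the two laws are within distance $1/4$, these events must intersect. Hence $c\,r_n(a_i,b_l)\le L(\psi_{i,n}+\psi_{l,n})$, which is \eqref{compat}.

For the converse we use Lepskii's method \cite{Lep}. Let $\hat Q^{(l)}$ be the estimator \eqref{est} for the pair $(\min_{i\le l}a_i,\min_{i\le l}b_i)$. By \eqref{compat} and Theorem \ref{thm:minimax}, it has rate $\psi_{l,n}$ on $\mcm_n(a_i,b_i)$ for each $i\le l$. Choose $L$ so that, uniformly over each $\mcm_n(a_i,b_i)$ and for large $n$, the event
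\[
\|\hat Q^{(l)}-Q\|\le L\psi_{l,n}\quad\text{for all }l\ge i
\]
has probability at least $1-\alpha$. Let $\hat\imath$ be the smallest index such that $\|\hat Q^{(\hat\imath)}-\hat Q^{(l)}\|\le2L\psi_{l,n}$ for all $l\ge\hat\imath$. On the above event, $\hat\imath\le i$, and hence $\|\hat Q^{(\hat\imath)}-Q\|\le3L\psi_{i,n}$.\qed

\subsection{Proof of Corollary \ref{cor:EM}}

Let $\mathbb H(\vartheta)=\int\zeta(y,\vartheta)\phi_\theta(y)dy$. For both contrasts, \cite[Appendix B.2]{EM} shows that
\[
\mathbb H(\vartheta)-\mathbb H(\theta)\le-c(\vartheta-\theta)^2
\]
on any compact subinterval of $(0,\infty)$, for some $c>0$. The constant can be taken uniform in $\theta\in[1,2]$, since $\mathbb H(\vartheta)$ is a power of $\theta$ times a function of $\vartheta/\theta$.

The derivatives $\partial_\vartheta\zeta$ and $\partial^2_\vartheta\zeta$ are bounded on $\mathbb R\times[1/2,3]$. The expected number of contaminated increments is at most $n(2\ep+\eta)$. Replace them by the i.i.d.\ Brownian increments, and apply the inequality $\sup|f|\lesssim\int(|f|+|f'|)$ on $[1/2,3]$ to the resulting centered average. This gives
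\[
E[\mathsf R_n]\lesssim n^{-1/2}+\ep+\eta,\qquad
\mathsf R_n:=\sup_\vartheta\big|\partial_\vartheta(n^{-1}\mathbb H_n-\mathbb H)(\vartheta)\big|.
\]
Any maximizer satisfies $c(\hat\theta-\theta)^2\le\mathbb H(\theta)-\mathbb H(\hat\theta)\le\mathsf R_n|\hat\theta-\theta|$, which proves (1).

For (2), pick $b$ with $a<b<a'\wedge1/2$. Then $r_n(a,b)/(n^{-a'}\vee n^{-b})\to\infty$. By Theorem \ref{thm:adapt}, the rates $n^{-a'}$ on $\mcm^0_n(a,\infty)$ and $n^{-b}$ on $\mcm^0_n(\infty,b)$ are not jointly attainable.

If $a\ge b\wedge1/2$, the rate in (1) is $r_n(a,b)$. Otherwise $r_n(a,b)\lesssim n^{-a'}$ for some $a'>a$. By (1) and (2), neither estimator has this rate on $\mcm^0_n(a,\infty)\subset\mcm^0_n(a,b)$. This proves (3).\qed

\subsection{Proof of Corollary \ref{cor:reg}}\label{app:reg}

Let $R'=\lceil1/a\rceil$. Let $\hat X_j$ be the coordinatewise median of the observed covariates with indices $j-2R',\dots,j$, negative indices being read as $0$. Put $\tilde Q_t(\theta)=\int_0^tS(\hat X_{\lfloor s/h\rfloor},\theta)ds$, and let $\hat\theta$ minimize $\|\hat Q-\tilde Q(\theta)\|$ over $\Theta$.

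As in Lemma \ref{lem:clean}, with probability tending to one no window contains more than $R'$ covariate spikes. On this event, $|\hat X_j-X^\star_{t_j}|\lesssim\sum_{(j-2R')\vee0<l\le j}|\Delta_lX^\star|$ for all $j$. Conditions (1) and (2) then give $\sup_\theta\|\tilde Q(\theta)-Q(\theta)\|=O_p(n^{-1/2})$. By condition (4), the definition of $\hat\theta$, and Theorem \ref{thm:minimax},
\[
|\hat\theta-\theta_0|\le2\,\Xi_n\Big(\|\hat Q-Q\|+\sup_\theta\|\tilde Q(\theta)-Q(\theta)\|\Big)=O_p(r_n(a,b)).
\]
This is the assertion.\qed

\begin{thebibliography}{99}

\bibitem{CDRV}
A.~Carpentier, S.~Delattre, E.~Roquain, and N.~Verzelen.
Estimating minimum effect with outlier selection.
arXiv:1809.08330, 2018.

\bibitem{CGR}
M.~Chen, C.~Gao, and Z.~Ren.
Robust covariance and scatter matrix estimation under Huber's contamination model.
\emph{Ann. Statist.}, 46:1932--1960, 2018.

\bibitem{CKMY}
S.~Chen, F.~Koehler, A.~Moitra, and M.~Yau.
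Kalman filtering with adversarial corruptions.
arXiv:2111.06395, 2021.

\bibitem{COP}
K.~Christensen, R.~C.~A. Oomen, and M.~Podolskij.
Fact or friction: Jumps at ultra high frequency.
\emph{J. Financ. Econ.}, 114:576--599, 2014.

\bibitem{DF}
P.~Diaconis and J.~A. Fill.
Strong stationary times via a new form of duality.
\emph{Ann. Probab.}, 18:1483--1522, 1990.

\bibitem{EM}
S.~Eguchi and H.~Masuda.
Robustified Gaussian quasi-likelihood inference for volatility.
arXiv:2510.02666, 2025.

\bibitem{Fox}
A.~J. Fox.
Outliers in time series.
\emph{J. Roy. Statist. Soc. Ser. B}, 34:350--363, 1972.

\bibitem{Hub}
P.~J. Huber.
Robust estimation of a location parameter.
\emph{Ann. Math. Statist.}, 35:73--101, 1964.

\bibitem{JR}
J.~Jacod and M.~Rei{\ss}.
A remark on the rates of convergence for integrated volatility estimation in the presence of jumps.
\emph{Ann. Statist.}, 42:1131--1144, 2014.

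\bibitem{JT}
J.~Jacod and V.~Todorov.
Efficient estimation of integrated volatility in presence of infinite variation jumps.
\emph{Ann. Statist.}, 42:1029--1069, 2014.

\bibitem{Lep}
O.~V. Lepskii.
On a problem of adaptive estimation in Gaussian white noise.
\emph{Theory Probab. Appl.}, 35:454--466, 1990.

\bibitem{Liu}
Y.~Liu.
Volatility of volatility and leverage under infinite-variation jumps: a square-root law.
arXiv:2612.00542, 2026.

\bibitem{RP}
L.~C.~G. Rogers and J.~W. Pitman.
Markov functions.
\emph{Ann. Probab.}, 9:573--582, 1981.

\end{thebibliography}

\end{document}
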